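# Uniform-in-Time Limits for Adaptive Filters with Constant Gains: Exact Mixing and Tail Conditions for Nonstationary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive filter $X^\varepsilon_{n+1}=X^\varepsilon_n-\varepsilon Y_n(Y_n'X^\varepsilon_n-\psi_n)$ is studied for data which need not be stationary or bounded. We use the assumptions of Kushner and Shwartz (uniform integrability and a weak law of large numbers), with a positive definite limiting input covariance and tight initial values. Their large-time limit theorem also assumes that the iterates are tight. We determine when that hypothesis can be deleted.

Let the strong mixing coefficients of $\{Y_n\}$ be bounded by a nonincreasing $a(N)\to0$, and the tails of $|Y_n|^2$ by a nonincreasing $g(x)=o(1/x)$. The ODE approximation holds in probability, uniformly in time, for all such data if and only if
$$\sum_k a(T_k)<\infty\qquad\text{and}\qquad \lim_{x\to\infty}x\sum_k\min\{a(2^k),g(x)\}=0,$$
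where $T_0=1$ and $T_{k+1}=2^{T_k}$. If, in addition, the noise obeys an invariance principle and a very weak tail condition on its partial sums, the normalized errors converge to a stationary Ornstein–Uhlenbeck process. That tail condition is also sharp.

## 1. Introduction.

We consider the algorithm
$$X^\varepsilon_{n+1}=X^\varepsilon_n-\varepsilon Y_n(Y_n'X^\varepsilon_n-\psi_n),\qquad X_n^\varepsilon\in R^r,\quad 0<\varepsilon\le1,\tag{1.1}$$
and its interpolation $x^\varepsilon(t)=X_n^\varepsilon$, $t\in[n\varepsilon,n\varepsilon+\varepsilon)$. Kushner and Shwartz [1, Theorem 1] showed that uniform integrability and a weak law of large numbers make $x^\varepsilon(\cdot)$ follow the ODE $\dot x=-Rx+B$ on bounded time intervals. To treat $x^\varepsilon(t_\varepsilon+\cdot)$ with $t_\varepsilon\to\infty$, they assume tightness of all the iterates [1, Theorem 2]. They verify tightness, and obtain the stationary diffusion limit, for bounded data whose conditional means converge at a uniformly summable rate [1, Theorems 3 and 4].

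There is a wide gap between these two sets of conditions. We find where in this gap the large-time theory stops being true, in terms of the mixing rate and the tails of the inputs. Under the assumptions of [1, Theorem 1], with $R>0$, the answer has two parts. For bounded inputs the critical mixing rate is $1/\log^*N$, where $\log^*$ is the iterated logarithm. For unbounded inputs the mixing rate and the tail interact. For example, if $P\{|Y_n|^2>x\}\le x^{-p}$ with $p>1$, then the rate $(\log N)^{-\beta}$ suffices exactly when $\beta>p/(p-1)$. Necessity is always meant for the class of all data obeying the given bounds, and not for each individual process.

Section 2 contains the assumptions. Sections 3 and 4 give the estimates for bounded and for long time intervals. The uniform ODE approximation is proved in Section 5, and the normalized errors are treated in Section 6. Section 7 gives the exact criterion and the examples which establish necessity. Earlier work is discussed in the remarks following the theorems.

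## 2. Background and Definitions.

**Standing assumptions.** The data $\{Y_j,\psi_j,\ j\ge0\}$ do not depend on $\varepsilon$. Let $E_n$ denote conditioning on the data before time $n$. We assume throughout:

**(A1)** $\{Y_jY_j',\ Y_j\psi_j\}$ is uniformly integrable.

**(A2)** There are a positive definite matrix $R$ and a vector $B$ such that, as $n\to\infty$ and $N\to\infty$,
$$\frac1N\sum_{j=n}^{n+N-1}E_nY_jY_j'\xrightarrow{P}R,\qquad \frac1N\sum_{j=n}^{n+N-1}E_nY_j\psi_j\xrightarrow{P}B .$$

**(A3)** $\{X_0^\varepsilon\}$ is tight.

(A1) and (A2) are (3.1) and (3.2ii) of [1], with $R>0$. Under (A1), the form of (A2) without conditioning implies the form given. Put $\theta=R^{-1}B$, and let $\lambda_0$ be the least eigenvalue of $R$.

**Tails, mixing and excitation.** Define
$$G(x)=\sup_jP\{|Y_j|^2>x\},\qquad \alpha(N)=\sup|P(F\cap F')-P(F)P(F')|,$$
where the last supremum is over all $n$, all $F\in\sigma(Y_j,j\le n)$ and all $F'\in\sigma(Y_j,j\ge n+N)$. By (A1), $xG(x)\to0$. For $\mu>0$ and real $N\ge1$ define
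$$p_\mu(N)=\sup_{M\ge N}\ \sup_{n\ge0}P\Big\{\lambda_{\min}\Big(\frac1M\sum_{j=n}^{n+M-1}Y_jY_j'\Big)<\mu\Big\}.$$
Let $T_0=1$, $T_{k+1}=2^{T_k}$, and $\log^*x=\min\{k:T_k\ge x\}$. We will use any one of three conditions. They concern the inputs $Y_j$ only.

**(C1)** $\{Y_j\}$ is bounded by a constant, and $\sum_kp_\mu(T_k)<\infty$ for some $\mu>0$.

**(C2)** $\sum_k\alpha(2^k)<\infty$, and $x\sum_{k\ge0}\min\{\alpha(2^k),G(x)\}\to0$ as $x\to\infty$.

**(C3)** $\{Y_j\}$ is strictly stationary.

**Notation.** Norms are Euclidean or operator norms. The letter $K$ denotes constants which may change from line to line, and which do not depend on $\varepsilon$ or on the time indices. Weak convergence of processes is in $D^r[0,\infty)$; see [2]. Write
$$A_j=Y_jY_j',\qquad \xi_j=Y_j\psi_j-A_j\theta,\qquad \delta_n=X_n^\varepsilon-\theta,$$
$$\Phi(n,j)=(I-\varepsilon A_{n-1})\cdots(I-\varepsilon A_j),\qquad\Phi(n,n)=I,$$
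$$S_n(m)=\sum_{j=n}^{n+m-1}\xi_j,\qquad S_n^*(N)=\max_{m\le N}|S_n(m)|,\qquad L_n(N)=\varepsilon\sum_{j=n}^{n+N-1}|A_j|.$$
Then $EL_n(N)\le K\varepsilon N$, and
$$\delta_n=\Phi(n,0)\delta_0+\varepsilon\sum_{j<n}\Phi(n,j+1)\xi_j,\tag{2.1}$$
$$|I-\varepsilon A_j|\le\max\{1,\varepsilon|Y_j|^2\}\le e^{\varepsilon|A_j|}.\tag{2.2}$$
Since $\Phi(n,j+1)-\Phi(n,j)=\varepsilon\Phi(n,j+1)A_j$, summation by parts gives, for $N\ge1$ and $i+N\le n$,
$$\Big|\sum_{j=i}^{i+N-1}\Phi(n,j+1)\xi_j\Big|\le\big(1+L_i(N)\big)\,S_i^*(N)\max_{i<j\le i+N}|\Phi(n,j)|.\tag{2.3}$$

## 3. Averaging on Bounded Time Intervals.

The two lemmas of this section are forms of the averaging principle of [1] which are uniform in the starting time.

**Lemma 1.** *Let $Z_j=A_j-R$ or $Z_j=\xi_j$. Then*
$$\lim_{N\to\infty}\ \sup_{n\ge0}\ \frac1N\,E\max_{m\le N}\Big|\sum_{j=n}^{n+m-1}Z_j\Big|=0 .$$

**Proof.** Note that $\xi_j=(Y_j\psi_j-B)-(A_j-R)\theta$. Fix $\eta>0$. By (A1) and (A2), there are $M$ and $n_0$ such that $V_n=M^{-1}\sum_{j=n}^{n+M-1}Z_j$ satisfies $E|E_nV_n|\le\eta$ for $n\ge n_0$.

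The variables $D_i=V_{n+iM}-E_{n+iM}V_{n+iM}$ are martingale differences, and they are uniformly integrable over $n$ and $i$. Truncate them at a large constant level, recenter, and apply Doob's inequality to the bounded parts. This gives
$$E\max_{l'\le l}\Big|\sum_{i<l'}D_i\Big|\le K_\eta\sqrt l+\eta l .$$
Hence the complete blocks of length $M$ after time $n_0$ contribute at most $2\eta+o(1)$ to the quantity in the lemma. At most $n_0+M$ terms of any partial sum remain. They are negligible because, by (A1), $E\max_{n\le j<n+N}|Z_j|=o(N)$ uniformly in $n$. Q.E.D.

**Lemma 2.** *Let $n=n_\varepsilon$ be arbitrary, and let $z_0=\bar z_0$ and*
$$z_{i+1}=(I-\varepsilon A_{n+i})z_i+\zeta_i,\qquad \bar z_{i+1}=(I-\varepsilon R)\bar z_i+\zeta_i ,$$
*where the $\zeta_i$ may depend on $\varepsilon$. Suppose that $\bar z_{\lfloor\cdot/\varepsilon\rfloor}$ converges weakly to a continuous process. Then $\max_{i\le\Delta/\varepsilon}|z_i-\bar z_i|\xrightarrow{P}0$ for each $\Delta<\infty$. In particular, for each $\eta>0$,*
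$$\lim_{\varepsilon\to0}\ \sup_nP\Big\{\max_{i\le\Delta/\varepsilon}|\Phi(n+i,n)-e^{-R\varepsilon i}|>\eta\Big\}=0.\tag{3.1}$$

**Proof.** Put $N=\lfloor\Delta/\varepsilon\rfloor$. The discrete Gronwall inequality yields
$$\max_{i\le N}|z_i-\bar z_i|\le e^{L_n(N)}\max_{i\le N}\Big|\varepsilon\sum_{j<i}(A_{n+j}-R)\bar z_j\Big| .$$
Divide $[0,N)$ into $l$ nearly equal intervals, and let $\omega_l$ be the largest oscillation of $\bar z$ on one of them. Freezing $\bar z$ on each interval, we bound the maximum on the right by
$$2l\,\max_{j\le N}|\bar z_j|\,\max_{i\le N}\Big|\varepsilon\sum_{j<i}(A_{n+j}-R)\Big|+\omega_l\big(L_n(N)+\Delta|R|\big).$$
The variables $L_n(N)$ are tight. For fixed $l$, the first term tends to zero in probability by Lemma 1. The second does so when $\varepsilon\to0$ and then $l\to\infty$, because the limit of $\bar z$ is continuous. For (3.1), take $\zeta_i=0$ and let $z_0$ run through a basis. Q.E.D.

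## 4. Stability of the Products $\Phi(n,j)$.

By (2.1), we must control $\Phi(n,j)$ for all $j\le n$ simultaneously, with $n$ fixed but arbitrary. We begin with a substitute for the maximal ergodic inequality. It is a weak-type estimate in the spirit of the strong laws of Berbee [3] and Rio [4]. The dependence on both $\pi$ and $y$ will be needed, so we give a proof.

**Lemma 3.** *Let $Z_1,Z_2,\dots$ be a finite or infinite sequence of $\{0,1\}$-valued variables with $EZ_i\le\pi$. Let its strong mixing coefficients be bounded by a nonincreasing $a(\cdot)$. For $0<y\le1$, and with an absolute constant $K$,*
$$P\Big\{\sup_m\frac1m\sum_{i\le m}Z_i>y\Big\}\le\frac Ky\Big[\pi+\sum_{k\ge0}\min\{a(2^k),\pi\}\Big].$$
*If the $Z_i$ are a segment of a stationary sequence, the left side is at most $\pi/y$, with no mixing assumption.*

**Proof.** The last assertion is the maximal ergodic inequality. For the first, extend a finite sequence by zeros. We may suppose that $\pi\le y/4$. Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, taken to be trivial for $i\le0$. Put $b(0)=\pi$ and $b(d)=\min\{a(d),\pi\}$ for $d\ge1$. Then
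$$E|E(Z_i|\mathcal F_{i-d})-EZ_i|\le2b(d).\tag{4.1}$$
Indeed, the left side is at most $2\pi$, and it equals $2\,\mathrm{Cov}(Z_i,1_F)$ for the event $F=\{E(Z_i|\mathcal F_{i-d})>EZ_i\}$.

Let $M=\lceil1/y\rceil$. The probability that an average with $m\le M$ exceeds $y$ is at most $M\pi\le2\pi/y$.

Now fix $k\ge1$, and put $q=2^k$, $m=qM$ and $D_i=Z_i-E(Z_i|\mathcal F_{i-q})$. Then $|D_i|\le1$, and $ED_iD_{i+d}=0$ for $d\ge q$. For $0\le d<q$, (4.1) gives
$$|ED_iD_{i+d}|\le E|E(Z_{i+d}|\mathcal F_i)-E(Z_{i+d}|\mathcal F_{i+d-q})|\le4b(d).$$
Thus $E(\sum_{i\le m}D_i)^2\le8m\sum_{d<q}b(d)$.

If an average with index in $(m/2,m]$ exceeds $y$, then $\sum_{i\le m}(Z_i-EZ_i)>ym/4$. So one of the sums $\sum_{i\le m}D_i$ and $\sum_{i\le m}[E(Z_i|\mathcal F_{i-q})-EZ_i]$ exceeds $ym/8$. By the inequalities of Chebyshev and Markov, this has probability at most
$$\frac{512}{y}\,2^{-k}\sum_{d<2^k}b(d)+\frac{16}y\,b(2^k).$$
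Use $\sum_{d<2^k}b(d)\le\pi+\sum_{i<k}2^ib(2^i)$ and sum over $k\ge1$. Q.E.D.

**Lemma 4.** *Let $0<\lambda<\lambda_0$. Then*
$$\lim_{\varepsilon\to0}\ \sup_nP\{|\Phi(n,0)|>e^{2\lambda_0-\lambda\varepsilon n}\}=0.\tag{4.2}$$
*Under (C2) or (C3), we also have*
$$\lim_{\varepsilon\to0}\ \sup_nP\{|\Phi(n,n-m)|>e^{2\lambda_0-\lambda\varepsilon m}\text{ for some }m\le n\}=0.\tag{4.3}$$

**Proof.** Choose $\lambda'\in(\lambda,\lambda_0)$ and $\eta\in(0,1)$ with $\lambda'(1-\eta)-\eta\ge\lambda$. Put $h=\lceil1/\varepsilon\rceil$, so that $1\le\varepsilon h\le2$. For $1\le i\le n/h$, let $Z_i$ be the indicator of the event
$$|\Phi(n-(i-1)h,\,n-ih)|>e^{-\lambda'\varepsilon h}.$$
By (3.1), $EZ_i\le\pi_\varepsilon$, where $\pi_\varepsilon\to0$ does not depend on $n$ or $i$. Put $\gamma_j=\log^+(\varepsilon|Y_j|^2)$ and $l=\lfloor m/h\rfloor$. Applying (2.2) on the blocks with $Z_i=1$ and on the incomplete block, we get
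$$\log|\Phi(n,n-m)|\le-\lambda'\varepsilon h\Big(l-\sum_{i\le l}Z_i\Big)+\sum_{j=n-m}^{n-1}\gamma_j .$$
The right side is at most $2\lambda_0-\lambda\varepsilon m$ provided that
$$\sum_{i\le l}Z_i\le\eta l\qquad\text{and}\qquad\sum_{j=n-m}^{n-1}\gamma_j\le\eta\varepsilon m.\tag{4.4}$$
By (A1), $E\gamma_j\le\varepsilon E|Y_j|^21_{\{|Y_j|^2>1/\varepsilon\}}=o(\varepsilon)$ uniformly in $j$. Markov's inequality with $m=n$ now proves (4.2).

Assume (C2). Strong mixing coefficients are unchanged by time reversal, so those of $\{Z_i\}$ are at most $\alpha((d-1)h+1)\le\alpha(d)$. By Lemma 3, the first inequality in (4.4) fails for some $l$ with probability at most
$$\frac K\eta\Big[\pi_\varepsilon+\sum_k\min\{\alpha(2^k),\pi_\varepsilon\}\Big].$$
This tends to zero by dominated convergence.

For the second inequality, use $\gamma_j\le\sum_{i\ge0}1_{\{|Y_j|^2>e^i/\varepsilon\}}$. Apply Lemma 3 to the $i$th sequence of indicators, read backwards from time $n-1$, with $y=\eta\varepsilon2^{-i-1}$. Write $\nu(x)=G(x)+\sum_k\min\{\alpha(2^k),G(x)\}$. The probability of failure for some $m$ is at most
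$$\sum_{i\ge0}\frac{K2^{i+1}}{\eta\varepsilon}\,\nu(e^i/\varepsilon)\le\frac{2K}\eta\,\sup_{x\ge1/\varepsilon}x\nu(x)\,\sum_{i\ge0}(2/e)^i\longrightarrow0 .$$
Under (C3), the same argument applies with the sums over $k$ omitted. Q.E.D.

Under (C1) we do not obtain exponential decay of the products. A much weaker property is enough: the contraction on each time scale need only offset the disturbances on the next scale, which can be exponentially longer. Put $s_k=T_k^4$, so that $s_{k+1}=2^{4T_k}$. Let $F_{n,\ell}$ be the event that
$$|\Phi(n,j)|\le s_{k+1}^{-5}\quad\text{whenever }k\ge\ell,\ j\ge0\text{ and }\varepsilon(n-j)\ge s_k.\tag{4.5}$$

**Lemma 5.** *Under any one of (C1)–(C3), there is $\ell_0$ such that $\sup_nP(F_{n,\ell}^c)\to0$ as $\varepsilon\to0$, for each $\ell\ge\ell_0$. Under (C1) there is also $\varepsilon_0>0$ such that*
$$P(F^c_{n,\ell})\le2\sum_{k\ge\ell}p_\mu(T_k/\varepsilon),\qquad\varepsilon\le\varepsilon_0,\ \ell\ge\ell_0.\tag{4.6}$$

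**Proof.** Under (C2) or (C3), use (4.3) and the fact that $e^{2\lambda_0-\lambda T_k^4}\le2^{-20T_k}$ for large $k$.

Assume (C1), with $|Y_j|^2\le K_0$, and put $\varepsilon_0=\min\{1,1/K_0\}$. For $\varepsilon\le\varepsilon_0$, each factor $I-\varepsilon A_j$ has norm at most one. Call $[i,i+N)$ *excited* if $\sum_{j=i}^{i+N-1}A_j\ge\mu NI$. We first recall the classical persistent excitation estimate (cf. [5]).

Let $[i,i+N)$ be excited, with $t=\varepsilon N\ge1$. For a unit vector $z_i$, put $z_j=\Phi(j,i)z_i$ and $D=\varepsilon\sum_{j=i}^{i+N-1}(Y_j'z_j)^2$. Since $|z_{j+1}|^2\le|z_j|^2-\varepsilon(Y_j'z_j)^2$, we have $|z_{i+N}|^2\le1-D$. By the Schwarz inequality, $|z_j-z_i|\le(K_0tD)^{1/2}$. Therefore
$$(\mu t)^{1/2}\le\Big(\varepsilon\sum_{j=i}^{i+N-1}(Y_j'z_i)^2\Big)^{1/2}\le(1+K_0t)D^{1/2}.$$
It follows that $|\Phi(i+N,i)|\le e^{-c/t}$, where $c=\mu/[2(1+K_0)^2]$.

Now let $k\ge1$ satisfy $s_k\le\varepsilon n$. Take the $T_k^3/2$ consecutive intervals of length $\lceil T_k/\varepsilon\rceil$ which immediately precede $n$. Their total length is at most $s_k/\varepsilon$. By Markov's inequality, at least half of them are excited, except with probability at most $2p_\mu(T_k/\varepsilon)$. In that case
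$$|\Phi(n,j)|\le e^{-cT_k^2/8}\quad\text{whenever }\varepsilon(n-j)\ge s_k .$$
This bound is at most $2^{-20T_k}=s_{k+1}^{-5}$ for large $k$, and (4.6) follows. The right side of (4.6) tends to zero with $\varepsilon$ by dominated convergence. Q.E.D.

## 5. Limits Which Are Uniform in Time.

Let $\bar x^\varepsilon(t)=\theta+e^{-Rt}(X_0^\varepsilon-\theta)$ be the solution of $\dot x=-Rx+B$ which starts at $X_0^\varepsilon$.

**Theorem 1.** *Assume (A1)–(A3) and one of (C1)–(C3). For all $\Delta<\infty$ and $\eta>0$,*
$$\lim_{\varepsilon\to0}\ \sup_{t\ge0}\ P\Big\{\sup_{0\le s\le\Delta}|x^\varepsilon(t+s)-\bar x^\varepsilon(t+s)|>\eta\Big\}=0.\tag{5.1}$$
*In particular, $x^\varepsilon(t_\varepsilon+\cdot)\Rightarrow\theta$ for every $t_\varepsilon\to\infty$. Under (C1), the whole family $\{X_n^\varepsilon:\varepsilon\le\varepsilon_0,\ n\ge0\}$ is tight.*

**Remark.** The hypotheses of [1, Theorem 3] imply $E|\sum_{j=n}^{n+N-1}(A_j-R)|^2\le KN$, and hence $p_{\lambda_0/2}(N)\le K/N$. Condition (C1) requires only a rate such as $(\log^*N)^{-\beta}$ with $\beta>1$. It involves no mixing and no conditional expectations, and $\psi_j$ may be unbounded.

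The stationary case (C3) is included because it needs no extra work, and we do not claim it as new; see Györfi and Walk [6] and Li and Wu [7]. For nonstationary inputs, the closest results known to us concern $L^p$ stability of the products. Guo [8] uses a conditional excitation condition which holds almost surely, as does the recent paper [9] on a normalized algorithm with momentum. Guo, Ljung and Wang [10] treat linearly filtered $\phi$-mixing signals under an exponential moment condition. Those results give moment bounds, which Theorem 1 does not. Such bounds are unavailable under our conditions: [7] has a geometrically mixing example in which every positive moment of the stationary error is infinite.

**Proof.** Put $m_k=\lceil s_k/\varepsilon\rceil\le2s_k/\varepsilon$ and $j_k=\max\{n-m_k,0\}$. For $\ell\ge\ell_0$, write (2.1) as
$$\delta_n=\Phi(n,0)\delta_0+\varepsilon Q_{n,\ell}+\varepsilon\sum_{k\ge\ell}\rho_{n,k},\tag{5.2}$$
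where
$$Q_{n,\ell}=\sum_{j_\ell\le j<n}\Phi(n,j+1)\xi_j,\qquad\rho_{n,k}=\sum_{j_{k+1}\le j<j_k}\Phi(n,j+1)\xi_j .$$
On $F_{n,\ell}$, every matrix appearing in $\rho_{n,k}$, $k\ge\ell$, has norm at most $s_{k+1}^{-5}$. Since $\sup_jE|\xi_j|<\infty$,
$$E\Big[1_{F_{n,\ell}}\ \varepsilon\sum_{k\ge\ell}|\rho_{n,k}|\Big]\le K\sum_{k\ge\ell}s_{k+1}^{-4}.\tag{5.3}$$
By (2.2) and (2.3),
$$|Q_{n,\ell}|\le(1+L)e^L\,S^*_{j_\ell}(m_\ell),\qquad L=L_{j_\ell}(m_\ell),\qquad EL\le Ks_\ell.\tag{5.4}$$
Thus, by Lemma 1, $\varepsilon Q_{n,\ell}\to0$ in probability for fixed $\ell$, uniformly in $n$.

For $\varepsilon n\le s_\ell$, the difference $\Phi(n,0)-e^{-R\varepsilon n}$ tends to zero in probability by (3.1). For $\varepsilon n>s_\ell$, its norm on $F_{n,\ell}$ is at most $s_{\ell+1}^{-5}+e^{-\lambda_0s_\ell}$. Use Lemma 5 and (A3), and let $\varepsilon\to0$ and then $\ell\to\infty$. We obtain
$$\delta_n-e^{-R\varepsilon n}\delta_0\xrightarrow{P}0\quad\text{uniformly in }n.\tag{5.5}$$
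Next, $\delta_{n+i}-e^{-R\varepsilon(n+i)}\delta_0$ equals
$$[\Phi(n+i,n)-e^{-R\varepsilon i}]\delta_n+e^{-R\varepsilon i}[\delta_n-e^{-R\varepsilon n}\delta_0]+\varepsilon\sum_{j=n}^{n+i-1}\Phi(n+i,j+1)\xi_j .$$
The maximum of each term over $i\le(\Delta+1)/\varepsilon$ tends to zero in probability, uniformly in $n$. For the first two terms this follows from (3.1) and (5.5). For the last it follows from (2.2), (2.3) and Lemma 1. Since $\bar x^\varepsilon$ moves by at most $\varepsilon|R||\delta_0|$ in one step, (5.1) is proved.

Under (C1), for all $\varepsilon\le\varepsilon_0$ and all $n$, we have $|\Phi(n,0)|\le1$, $E\varepsilon|Q_{n,\ell}|\le Ks_\ell$ and $P(F^c_{n,\ell})\le2\sum_{k\ge\ell}p_\mu(T_k)$. Tightness follows from (5.2) and (5.3). Q.E.D.

## 6. The Normalized Errors.

Fix $H\in(0,1)$. The usual value is $H=1/2$, and other values allow for long memory in the noise. Define
$$U_n^\varepsilon=\varepsilon^{H-1}(X_n^\varepsilon-\theta),\qquad W_n^\varepsilon(t)=\varepsilon^HS_n(\lfloor t/\varepsilon\rfloor),\qquad\tau(x)=\sup_{n\ge0,\,N\ge1}P\{S_n^*(N)>xN^H\}.$$
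We use the condition

**(C4)** $\sum_k\tau(T_k)<\infty$.

It holds, for example, if the variables $\log^*(S_n^*(N)/N^H)$ are bounded in $L^\beta$ for some $\beta>1$.

**Theorem 2.** *Assume (A1)–(A3), one of (C1)–(C3), and (C4). Let $N_\varepsilon=c\,\varepsilon^{-1}\log(1/\varepsilon)$, where $c>(1-H)/\lambda_0$.*

*(a) We have*
$$\lim_{x\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_{n\ge N_\varepsilon}P\{|U_n^\varepsilon|>x\}=0.$$
*Under (C1), the whole family $\{U_n^\varepsilon:\varepsilon\le\varepsilon_0,\ n\ge N_\varepsilon\}$ is tight.*

*(b) Suppose also that $W_n^\varepsilon(\cdot)\Rightarrow w(\cdot)$ on $[0,\infty)$ as $\varepsilon\to0$ and $n\to\infty$. Here $w$ is a continuous process on the real line with stationary increments and $E\sup_{0\le t\le1}|w(t)|<\infty$. Then, for any integers $n_\varepsilon\ge N_\varepsilon$, the process $U^\varepsilon_{n_\varepsilon+\lfloor\cdot/\varepsilon\rfloor}$ converges weakly to the stationary process*
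$$u(t)=\int_{-\infty}^te^{-R(t-s)}dw(s):=\int_{-\infty}^tRe^{-R(t-s)}[w(t)-w(s)]\,ds .$$
*If $w$ is a Wiener process, $u$ is the stationary Ornstein–Uhlenbeck process satisfying $du=-Ru\,dt+dw$.*

**Remark.** Under the hypotheses of [1, Theorem 3], $\xi_j$ is a bounded martingale difference plus a bounded telescoping term. Hence $\tau(x)\le K/x^2$ for $H=1/2$. So Theorem 2 contains the tightness and the stationary limit of [1, Theorems 3 and 4], with an explicit $N_\varepsilon$. (The drift $B\,dt$ printed in (5.2) of [1] should be absent, since $R\theta=B$.)

Li and Wu [7] obtain the Ornstein–Uhlenbeck limit for stationary causal functions of an i.i.d. sequence, under an $L^2$ projective condition on $\xi_j$. Their assumptions imply (C3) and (C4). They also separate the recent from the remote past and sum by parts, with dyadic scales and an $L^2$ bound on $S_n^*$. The scales $s_k$ are what allow us to use (C1) and (C4) instead. Gaussian approximations with rates are available for Markov data [11, 12].

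**Proof.** Multiply (5.2) by $\varepsilon^{H-1}$ to get
$$U_n^\varepsilon=\varepsilon^HQ_{n,\ell}+r_{n,\ell},\qquad r_{n,\ell}=\varepsilon^{H-1}\Phi(n,0)\delta_0+\varepsilon^H\sum_{k\ge\ell}\rho_{n,k}.$$
Choose $\lambda<\lambda_0$ with $c\lambda>1-H$. By (4.2), the first term of $r_{n,\ell}$ tends to zero in probability, uniformly in $n\ge N_\varepsilon$.

For $k\ge\ell$, outside an event of probability at most $K/s_{k+1}+\tau(T_{k+1})$, we have
$$1+L_{j_{k+1}}(m_{k+1})\le s_{k+1}^2,\qquad\varepsilon^HS^*_{j_{k+1}}(m_{k+1})\le s_{k+1}(\varepsilon m_{k+1})^H\le2s_{k+1}^2 .$$
If $F_{n,\ell}$ also occurs, (2.3) gives $\varepsilon^H|\rho_{n,k}|\le2/s_{k+1}$. Therefore
$$P\Big\{\varepsilon^H\sum_{k\ge\ell}|\rho_{n,k}|>\sum_{k>\ell}\frac2{s_k}\Big\}\le P(F_{n,\ell}^c)+\sum_{k>\ell}\Big[\frac K{s_k}+\tau(T_k)\Big].\tag{6.1}$$
By Lemma 5 and (C4), for each $\eta>0$,
$$\lim_{\ell\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_{n\ge N_\varepsilon}P\{|r_{n,\ell}|>\eta\}=0.\tag{6.2}$$
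Since $\tau(x)\to0$, (5.4) shows that $\varepsilon^HQ_{n,\ell}$ is tight over all $\varepsilon$ and $n$, for each fixed $\ell$. This proves the first assertion of (a).

Under (C1), (4.6) makes the right side of (6.1) small for large $\ell$, uniformly in $\varepsilon\le\varepsilon_0$. Also, $|\varepsilon^{H-1}\Phi(n,0)\delta_0|\le\varepsilon^{H-1}|\delta_0|$ is tight for $\varepsilon$ bounded away from zero. The second assertion of (a) follows.

For (b), put $n=n_\varepsilon$ and fix $\ell$. Then $j_\ell=n-m_\ell\to\infty$. Define $z_i$ and $\bar z_i$ as in Lemma 2, with starting time $j_\ell$, $z_0=0$ and $\zeta_i=\varepsilon^H\xi_{j_\ell+i}$. Then
$$U^\varepsilon_{n+i}=z_{m_\ell+i}+\Phi(n+i,n)\,r_{n,\ell}.\tag{6.3}$$
Writing $W_i=\varepsilon^HS_{j_\ell}(i)$, we have
$$\bar z_i=W_i-\varepsilon\sum_{j<i}R(I-\varepsilon R)^{i-1-j}W_j .$$
By the continuous mapping theorem, the interpolation of $\bar z$ converges weakly to $\int_0^te^{-R(t-s)}dw(s)$. By Lemma 2, so does that of $z$. Since $\varepsilon m_\ell\to s_\ell$ and $w$ has stationary increments, the process $z_{m_\ell+\lfloor t/\varepsilon\rfloor}$ converges weakly to
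$$\int_{-s_\ell}^te^{-R(t-s)}dw(s)=u(t)-e^{-R(t+s_\ell)}u(-s_\ell).$$
The integral defining $u$ converges because $E|w(t)-w(s)|\le K(1+|t-s|)$. As $u$ is stationary, the displayed process tends to $u$ as $\ell\to\infty$, uniformly on $[0,\infty)$ in probability.

By (3.1) and (6.2), the last term of (6.3) is negligible on bounded time intervals when $\varepsilon\to0$ and then $\ell\to\infty$. The approximation theorem [2, Theorem 4.2] completes the proof. Q.E.D.

## 7. Exactness of the Conditions.

Let $a:\{1,2,\dots\}\to[0,1]$ and $g:[1,\infty)\to[0,1]$ be nonincreasing, with $a(N)\to0$ and $xg(x)\to0$. The last requirement is natural, since (A1) forces $xG(x)\to0$. Let $\mathcal C(a,g)$ be the class of all data, in any dimension, which satisfy (A1), (A2), $\alpha\le a$, and $G\le g$ on $[1,\infty)$.

**Theorem 3.** *The uniform approximation (5.1) holds for all data in $\mathcal C(a,g)$ and all tight initial values if and only if*
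$$\sum_ka(T_k)<\infty\qquad\text{and}\qquad\lim_{x\to\infty}x\sum_{k\ge0}\min\{a(2^k),g(x)\}=0.\tag{7.1}$$
*More precisely:*

*(a) If (7.1) holds, each member of $\mathcal C(a,g)$ satisfies (C1) or (C2).*

*(b) Suppose that (7.1) fails, and let $N_\varepsilon<\infty$ be arbitrary. Then there are scalar data in $\mathcal C(a,g)$, and sequences $\varepsilon_m\to0$ and $n_m\ge N_{\varepsilon_m}$, such that $\{X^{\varepsilon_m}_{n_m}\}$ is not tight when $X_0^\varepsilon=0$.*

*(c) If (7.1) fails, the conclusion of (b) also holds with $U$ in place of $X$ (for $H=1/2$), for some data in $\mathcal C(a,g)$ which satisfy (C4) and for which $W_n^\varepsilon$ converges to a standard Wiener process.*

**Remark.** Summing the series gives the following cases. Here $\beta>0$, and the formulas are for large $N$ and $x$.

| Tail bound $g(x)$ | Mixing bound $a(N)$ | (7.1) holds if and only if |
|---|---|---|
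| $0$ (bounded inputs) | $(\log^*N)^{-\beta}$ | $\beta>1$ |
| $e^{-x}$ (Gaussian-type inputs) | $(\log N)^{-1}(\log\log N)^{-\beta}$ | $\beta>2$ |
| $x^{-p}$, $p>1$ | $(\log N)^{-\beta}$ | $\beta>p/(p-1)$ |
| general | $N^{-\beta}$ | $xg(x)\log x\to0$ |
| general | $e^{-\beta N}$ | $xg(x)\log\log x\to0$ |
| general | $0$ (finite dependence) | always |

In particular, the tightness hypothesis of [1, Theorem 2] is not redundant. It can fail for bounded mixing inputs, and also for geometrically mixing unbounded inputs.

**Proof.** By Theorem 1, it is enough to prove (a), (b) and (c).

*Proof of (a).* Suppose that $G(x)>0$ for all $x$. Finiteness of $\sum_k\min\{\alpha(2^k),G(x)\}$ for one $x$ then implies $\sum_k\alpha(2^k)<\infty$. So (C2) holds.

Otherwise the inputs are bounded. The covariance of corresponding entries of $A_j$ and $A_{j+d}$ is then at most $K\alpha(d)$. Hence each entry of an average of $M$ consecutive $A_j$ has variance at most $K[M^{-1/2}+\alpha(\lceil M^{1/2}\rceil)]$. By Lemma 1, the mean of the average tends to $R$, uniformly in the starting time. Chebyshev's inequality gives, for large $N$,
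$$p_{\lambda_0/2}(N)\le K[N^{-1/2}+a(\lceil N^{1/2}\rceil)].$$
Since $T_k^{1/2}\ge T_{k-1}$ for $k\ge3$, (C1) follows.

*A construction.* The time axis is divided into deterministic *epochs*, each preceded by a *gap*, and each epoch is divided into *pieces*. The pieces are independently declared *active*, with probabilities given below. In gaps and on inactive pieces set $(Y_j,\varphi_j)=(1,0)$. On an active piece, $(Y_j,\varphi_j)$ takes a prescribed constant value. Let $\psi_j=\varphi_j+v_j$, where the $v_j$ are i.i.d. standard normal variables, independent of the pieces. The time at which epoch $m$ ends is $n_m$. The gaps may be as long as we wish, so we can arrange that $n_m\ge N_{\varepsilon_m}$.

We use three properties of the construction.

(i) $\alpha(N)$ is at most the largest activation probability of a piece longer than $N$. Indeed, the past and future in the definition of $\alpha(N)$ share at most one piece. That piece is longer than $N$, and they are independent given its state.

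(ii) In both cases below, $E|Y_j^2-1|+E|Y_j\varphi_j|\to0$. Hence (A1) and (A2) hold with $R=1$ and $B=\theta=0$. The martingale part $Y_jv_j$ of $\xi_j$ satisfies (C4) with $H=1/2$, by Doob's inequality. Given the inputs, its scaled partial sums have the law of a Wiener process run on the clock $\varepsilon\sum Y_j^2$. By Lemma 1, they converge to a standard Wiener process.

(iii) Given the states of the pieces, $X_n^\varepsilon$ is Gaussian. Its conditional mean $\hat X_n$ obeys (1.1) with $\varphi$ in place of $\psi$, and $|X_n^\varepsilon|\ge|\hat X_n|$ with conditional probability at least $1/2$.

*Case 1: $\sum_ka(T_k)=\infty$.* Put $q_k=a(T_{k+1})/3$. Choose $1\le k_1<k_2<\cdots$ such that $\sum_{k_m\le k<k_{m+1}}q_k\ge m$. Epoch $m$ consists of pieces with indices $k=k_{m+1}-1,\dots,k_m$, in decreasing order. Piece $k$ has length $T_k$ and is active with probability $q_k$. When it is active, $(Y_j,\varphi_j)=(T_k^{-1/2},1)$. Then $G=0$ on $[1,\infty)$, and $\alpha\le a$ by (i).

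Consider any window of $N$ consecutive times. The pieces with $T_{k+1}<N$ have total length at most $2\log_2N$. The window meets at most three other pieces: one with $T_k<N\le T_{k+1}$, and two with $T_k\ge N$. Each of these three is active with probability at most $a(N)/3$, and contributes at most $\min\{N,T_k\}T_k^{-1/2}\le N^{1/2}$ to $\sum Y_j\varphi_j$. So $N^{-1/2}\sum Y_j\varphi_j$ is bounded by a constant and tends to zero in probability, uniformly over windows. With (ii), this verifies the noise conditions in (c).

With probability at least $1-e^{-m}$, some piece $k$ of epoch $m$ is active. We always have $\hat X_j\ge0$. At the end of that piece,
$$\hat X\ge\varepsilon T_k^{-1/2}\sum_{i<T_k}(1-\varepsilon/T_k)^i\ge\varepsilon(1-\varepsilon)T_k^{1/2}.$$
At most $2T_{k-1}$ steps of the epoch remain, and $\hat X_{j+1}\ge(1-\varepsilon)\hat X_j$ at each of them. Hence
$$\hat X_{n_m}\ge\varepsilon(1-\varepsilon)\big[\sqrt2\,(1-\varepsilon)^2\big]^{T_{k-1}} .$$
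For $\varepsilon\le1/8$ the bracket exceeds $1.08$, and $T_{k-1}\ge m$. Taking $\varepsilon_m=1/(8m)$, we get $\hat X_{n_m}\to\infty$ in probability. By (iii), both (b) and (c) follow in this case.

*Case 2: the second condition in (7.1) fails.* Since $xg(x)\to0$, the first $m$ terms of the series are negligible for large $x$. So there are $c>0$, numbers $32\le x_m\uparrow\infty$, and finite $\bar k_m\ge m$ such that
$$x_m\sum_{k=m}^{\bar k_m}q_{m,k}\ge c,\qquad q_{m,k}=\min\{a(2^k),g(x_m)\}.$$
Put $\varepsilon_m=4/x_m$ and $J_m=\lfloor x_m/32\rfloor\ge x_m/64$. Epoch $m$ consists of $J_m$ pieces of length $2^k$ for each $k=\bar k_m,\dots,m$, in decreasing order of length. Such a piece is active with probability $q_{m,k}$. When it is active, $(Y_j,\varphi_j)=(x_m^{1/2},\kappa x_m^{1/2})$, where $\kappa\in\{0,1\}$ is fixed below.

We have $\alpha\le a$ by (i), and $G\le g$ on $[1,\infty)$ because $g$ is nonincreasing. Property (ii) holds because $x_mg(x_m)\to0$.

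With probability at least $1-e^{-c/64}$, epoch $m$ has an active piece. Let the first one have length $2^k$, and use the gain $\varepsilon=\varepsilon_m$. On every active step of this epoch, $1-\varepsilon Y_j^2=-3$. At most $J_m2^{k+1}\le2^k/(4\varepsilon)$ steps of the epoch remain after the first active piece. Since $1-\varepsilon\ge e^{-2\varepsilon}$, the inactive steps among them contract by a total factor no smaller than $e^{-2^k/2}$. The net amplification is therefore at least
$$\Gamma_k=(3e^{-1/2})^{2^k}\ge\Gamma_m\longrightarrow\infty .$$

For (b), take $\kappa=1$. Make the gap before epoch $m$ so long that $|\hat X|\le1/2$ at its end, for the gain $\varepsilon_m$ and all the finitely many states of the earlier pieces. An active step maps $\hat X$ to $4-3\hat X$. It therefore triples $|\hat X-1|$, and it does not decrease $|\hat X|$ when $|\hat X|\ge2$. After the first active piece, $|\hat X|\ge3^{2^k}/2-1\ge3^{2^k}/4$. If $\Gamma_m\ge8$, induction over the remaining steps shows that $|\hat X|$ stays at least $2$, and that $|\hat X_{n_m}|\ge\Gamma_m/4$. By (iii), $\{X^{\varepsilon_m}_{n_m}\}$ is not tight.

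For (c), take $\kappa=0$. Then $\xi_j=Y_jv_j$, and the noise conditions hold by (ii). The conditional variance of $X_j^\varepsilon$ obeys
$$V_{j+1}=(1-\varepsilon Y_j^2)^2V_j+\varepsilon^2Y_j^2 .$$
After at least $1/\varepsilon$ consecutive inactive steps, $V_j\ge\varepsilon/4$. With gaps of at least this length, $V_{n_m}\ge\Gamma_m^2\varepsilon_m/4$ whenever epoch $m$ has an active piece. Hence $\{U^{\varepsilon_m}_{n_m}\}$ is not tight. Q.E.D.

**Remark.** In Case 1, the count of pieces also gives $p_{1/2}(N)\le a(N)$ for large $N$. So the series condition in (C1) is sharp as well. In Case 2, $Y_j^2\ge1$ and hence $p_1\equiv0$. So boundedness cannot be dropped from (C1).

Finally, we show that (C4) is sharp. In particular, the invariance principle alone does not suffice in Theorem 2, even for constant inputs and bounded noise.

**Theorem 4.** *Let $H=1/2$. Let $b:[1,\infty)\to[0,1]$ be nonincreasing, with $b(x)\to0$ and $\sum_kb(T_k)=\infty$. Let $N_\varepsilon<\infty$ be arbitrary. There are scalar data with $Y_j\equiv1$ and $0\le\psi_j\le1$ which satisfy (A1), (A2), $\tau\le b$ on $[1,\infty)$, and $W_n^\varepsilon\Rightarrow0$ uniformly in $n$, and for which, with $X_0^\varepsilon=0$,*
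$$U^{\varepsilon_m}_{n_m}\xrightarrow{P}\infty\quad\text{for some }\varepsilon_m\to0\text{ and }n_m\ge N_{\varepsilon_m}.$$

**Remark.** Adding independent random signs to $\psi_j$ makes the limit of $W_n^\varepsilon$ a standard Wiener process. It changes $U_n^\varepsilon$ by a term of variance at most one, so the divergence persists.

**Proof.** Use the construction above with $Y_j\equiv1$ and without the $v_j$. Put $q_k=b(T_{k+2})/4$. Choose $2=k_1<k_2<\cdots$ such that $\sum_{k_m\le k<k_{m+1}}q_k\ge m$. For $k_m\le k<k_{m+1}$, put $M_k=T_{k_{m+1}}$. Epoch $m$ consists of the pieces $k=k_{m+1}-1,\dots,k_m$, in decreasing order. Piece $k$ has length $T_kM_k^2$ and is active with probability $q_k$. When it is active, $\psi_j=T_{k+1}/M_k\le1$.

Take a window of length $N$, and call piece $k$ *short* if $T_{k+2}M_k^2\le N$. The short pieces contribute to $N^{-1/2}\sum\psi_j$ at most
$$\sum_{k\text{ short}}T_kT_{k+1}M_kN^{-1/2}\le\sum_{k\ge2}T_kT_{k+1}T_{k+2}^{-1/2}\le1 .$$
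By dominated convergence, the left side tends to zero as $N\to\infty$.

Let $k_*$ be the least index which is not short. Since $M_k$ is nondecreasing, all pieces with $k\ge k_*+2$ are longer than $N$. The window therefore meets at most four pieces which are not short. An active one contributes at most $T_k^{1/2}T_{k+1}$ to $N^{-1/2}\sum\psi_j$. Also, $1+4T_k^{1/2}T_{k+1}\le T_{k+2}$ for $k\ge2$. Thus, for $x\ge1$, the normalized sum can exceed $x$ only if one of the four is active and has $T_{k+2}>x$. This has probability at most $b(x)$.

Since $k_*\to\infty$ with $N$, the normalized sum also tends to zero in probability, uniformly over windows. Hence (A2) holds with $R=1$ and $\theta=0$, and we have $\tau\le b$ and $W_n^\varepsilon\Rightarrow0$.

Let $M$ be the common value of $M_k$ in epoch $m$, and put $\varepsilon_m=1/(8M^2)$. With probability at least $1-e^{-m}$, some piece $k$ of that epoch is active. The iterates are nonnegative, so at the end of this piece $X\ge(1-e^{-1/8})T_{k+1}/M$. At most $T_kM^2$ steps of the epoch remain, and they reduce this lower bound by a factor no smaller than $e^{-T_k/4}$. Therefore
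$$U^{\varepsilon_m}_{n_m}\ge\sqrt8\,(1-e^{-1/8})\,(2e^{-1/4})^{T_k},\qquad k\ge k_m,$$
and the right side tends to infinity with $m$. Q.E.D.
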